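# The Price of Bandwidth in Neural Networks on Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network on probability measures averages test functions against its input, applies a ReLU to each average, and combines the results linearly. In the class $\mathcal S_{1,m}$ of Zweig and Bruna, the number of test functions is unlimited, but each is a ReLU$^\alpha$ network with only $m$ neurons. We determine what this restriction costs. In dimension $d$, networks of bandwidth $m$ and variation norm $\delta$ approximate the unit ball of $\mathcal S_{1,\infty}$ with worst-case uniform error of exact order
$$\frac{m^{-\frac12-\frac{2\alpha+1}{2d}}}{\min\{m,\log\delta\}}.$$
Many narrow test functions can therefore beat the best single one by a factor of $m$ and no more, and a gain of $k$ costs norm $e^{\Theta(k)}$. The gain disappears when the test functions share their first layer.

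## 1 Introduction

A permutation-invariant network that pools by averaging sees its input only through the empirical measure, so one network acts on sets of every size. Zweig and Bruna [ZB20] organize such networks into function spaces. The largest, $\mathcal S_{1,m}$, consists of superpositions of units $\mu\mapsto\sigma(\langle\phi,\mu\rangle)$ whose test function $\phi$ is a network with $m$ neurons. They call $m$ the bandwidth, and prove their separations at $m=\infty$.

One might expect finite bandwidth to cost exactly the error of approximating $\phi$ with $m$ neurons. Simple examples show otherwise. The statistic $\langle\phi,\mu\rangle$ needs bandwidth one however wide $\phi$ is, because its neurons can be distributed over different units. Its square needs bandwidth at most three. How much bandwidth does $\sigma(\langle\phi,\mu\rangle)$ need?

**Summary of Contributions:** We answer this question up to constant factors, jointly in the bandwidth and the norm (Theorem 4.1). The lower bound without a norm constraint also holds for arbitrary sums of DeepSets models with $m$ pooled neurons each, while a single such model is worse by a factor of $m$ (Theorem 4.2). We also obtain a dimension-free rate of $m^{-3/2}$, and show that universality on sets of size $N$ requires bandwidth of order exactly $N$.

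**Related Work:** Universality of networks on measures with unrestricted test functions is proved in [PK19, DPC19]; see also [YLD26]. For DeepSets [Zah+17], the lower bounds of [Wag+19, ZB22, SNS26] concern the number of pooled features, which is unlimited here.

For finite bandwidth, [ZB20] records the Monte Carlo rate $m^{-1/2}$, following [Bac17]. The best bound we know of comes from applying Siegel's theorem [Sie23], which builds on [Mat96], to each test function. It gives the numerator of our rate. We know of no earlier lower bound for $\mathcal S_{1,m}$. The lower bounds for ordinary networks [SX21, Sie23] cannot carry over, since our upper bound beats them.

Several older ideas enter the proofs. Density of ridge functions is governed by the polynomials that vanish on their directions [VK61, LP93], and our lower bound is a quantitative form of that principle. Testing ridge functions against polynomials on the ball and then counting goes back to Maiorov [Mai99]. The factor $1/m$ originates in Bernstein's rate for polynomial approximation of $|x|$. Our control of the norm adapts partial colouring [Spe85, LM15], in its potential-function form [BLV22, PV23], so that a given holomorphic function stays large.

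**Roadmap:** Section 2 fixes notation and lists the results we import. Section 3 relates bandwidth to the order of interactions, and Section 4 states the rates. All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Problem Setup

Let $\mathbb I$ be the closed unit ball of $\mathbb R^d$, let $\sigma(t)=\max(t,0)$, and fix an integer $\alpha\ge1$. An *inner neuron* is
$$\sigma_w(x)=\sigma(\langle w,(x,1)\rangle)^\alpha,\qquad \|w\|_2\le1.$$
It takes values in $[0,B]$, where $B=2^{\alpha/2}$. The constant $1$ is an inner neuron.

Let $\Sigma_m$ be the set of real linear combinations of $m$ inner neurons. We write $|\theta|_1$ for the sum of the absolute coefficients in the representation of $\theta$ at hand. Put $\mathcal A_m=\{\theta\in\Sigma_m:|\theta|_1\le1\}$. The uniform closure $\mathcal A_\infty$ of $\bigcup_m\mathcal A_m$ is compact, and is the unit ball of the variation norm $\gamma_1$.

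For $m\le\infty$, the space $\mathcal S_{1,m}$ consists of the functions on $\mathcal P(\mathbb I)$ with finite norm
$$\|f\|_{\mathcal S_{1,m}}=\inf\Big\{\|\chi\|_{\rm TV}:\ f(\mu)=\int_{\mathcal A_m}\sigma(\langle\phi,\mu\rangle)\,\chi(d\phi)\Big\}.$$
We study
$$E(m,\delta)=\sup_{\|f\|_{\mathcal S_{1,\infty}}\le1}\ \inf_{\|g\|_{\mathcal S_{1,m}}\le\delta}\|f-g\|_\infty ,$$
where $\delta=\infty$ allows every $g\in\mathcal S_{1,m}$. By weak continuity, $\|\cdot\|_\infty$ is also the worst error over finite sets of all sizes. Closures and distances refer to this norm. Throughout,
$$\rho=\frac12+\frac{2\alpha+1}{2d}.$$
The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $d$ and $\alpha$.

### 2.2 Shallow Networks on the Ball

A *standard neuron* is $\sigma(\langle\omega,x\rangle+b)^\alpha$ with $\omega\in\mathbb S^{d-1}$ and $|b|\le1$. It is *active* at $x$ if $\langle\omega,x\rangle+b\ge0$.

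Each standard neuron is a bounded multiple of an inner neuron. Conversely, an inner neuron is either a bounded multiple of a standard neuron or a polynomial of degree at most $\alpha$ on $\mathbb I$. These polynomials are spanned by a fixed family of $q=q(d,\alpha)$ standard neurons. Hence the two dictionaries give equivalent variation norms, and each element of $\Sigma_m$ is a combination of $m+q$ standard neurons.

**Theorem 2.1 (known results).**

(a) [Sie23, Theorem 3] For $\phi\in\mathcal A_\infty$ and $n\ge1$, some combination $\phi'$ of $n$ standard neurons satisfies $|\phi'|_1\lesssim1$ and $\|\phi-\phi'\|_\infty\lesssim n^{-\rho}$.

(b) [Sie23, Lemma 1] Given $n$ distinct standard neurons and $0<u<1$, there is a net of $O(u^{-d})$ points of $\mathbb I$ with the following property. Every $x\in\mathbb I$ has a net point $z$ with $|x-z|\lesssim u$, such that at most $un$ of the neurons are active at exactly one of $x,z$.

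(c) [MSX24, Theorem 1] $\gamma_1(\phi|_{\mathbb I})\lesssim\|\phi\|_{H^{\rho d}(\mathbb R^d)}$.

(d) [SX21] For $0<u\le1$, the set $\mathcal A_\infty$ is covered by $\exp(Cu^{-1/\rho})$ balls of radius $u$ in $L^2(\mathbb I)$.

### 2.3 Networks with a Shared First Layer

Let $\mathcal D_m$ consist of the functions
$$\mu\mapsto\Phi(\langle\sigma_{w_1},\mu\rangle,\dots,\langle\sigma_{w_m},\mu\rangle)$$
with arbitrary weights $w_j$ and arbitrary continuous $\Phi$. These are the DeepSets models with $m$ pooled neurons. They include the finite networks trained in [ZB20], whose test functions share one first layer.

## 3 From Bandwidth to Interaction Order

A *$k$-body functional* is a map $\mu\mapsto\langle\Psi,\mu^{\otimes k}\rangle$ with $\Psi\in C(\mathbb I^k)$.

**Proposition 3.1.**

(i) $\mathcal S_{1,m}\subset\overline{\operatorname{span}}\,\mathcal D_m\subset\overline{\mathcal S_{1,m+1}}$.

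(ii) $\overline{\mathcal S_{1,m}}$ contains every $(m-1)$-body functional, but not every $(m+1)$-body functional.

(iii) On sets of size $N$, the class $\mathcal S_{1,m}$ is dense in the continuous symmetric functions if $m\ge N+1$. It is not dense if $(\alpha+1)(m+1)\le N$.

Thus no finite bandwidth is universal on measures. The bandwidth limits how many points can interact, whatever the dimension and however complicated the interaction.

## 4 Approximation Rates and Class Separation

### 4.1 The Trade-off between Bandwidth and Norm

**Theorem 4.1.** There is $\delta_0=\delta_0(d,\alpha)\geq 2$ such that, for all $m\ge1$ and $\delta\in[\delta_0,\infty]$,
$$E(m,\delta)\asymp\frac{m^{-\rho}}{\min\{m,\log\delta\}}.$$

Equivalently, the bandwidth needed for a small error $\varepsilon$ has order
$$\max\{\varepsilon^{-1/(1+\rho)},\ (\varepsilon\log\delta)^{-1/\rho}\}.$$
The generalization bound of [ZB20] grows linearly in $\delta$. At the polynomial norms for which that bound is useful, the gain over approximating each test function separately is only logarithmic.

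A single unit witnesses all the lower bounds.

**Theorem 4.2.** For every $m\ge1$ there is $\phi\in\mathcal A_\infty$ such that $f=\sigma(\langle\phi,\cdot\rangle)$ satisfies
$$\operatorname{dist}(f,\mathcal D_m)\asymp m^{-\rho},\tag{1}$$
$$\operatorname{dist}(f,\operatorname{span}\mathcal D_m)\asymp m^{-\rho-1},\tag{2}$$
$$\inf_{\|g\|_{\mathcal S_{1,m}}\le\delta}\|f-g\|_\infty\gtrsim\frac{m^{-\rho}}{\log\delta}\qquad\text{for all }\delta\ge2.\tag{3}$$

In (2) the number of summands and all weights are unrestricted, so there are no parameters to count. We instead restrict to a cube of measures of dimension $K\asymp m$. On this cube, a family of $2^K$ Fourier coefficients of every approximant lies in one subspace of dimension at most $2^{K/10}$.

### 4.2 A Dimension-Free Rate

The source of the gain is easiest to see if we ignore the norm. Split $\phi$ into a narrow network and a residual of size $\eta$. Expand a smoothed ReLU to order $k$ in the residual. This leaves an error of order $\eta/k$, and each monomial of the expansion uses only $k$ neurons of the residual.

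**Proposition 4.3.** $E(m,\infty)\le C_\alpha m^{-3/2}$, with $C_\alpha$ independent of $d$.

By Theorem 4.1, no larger exponent holds in every dimension. Expanding into single neurons costs norm $m^{O(k)}$. Most of the work in the upper bound of Theorem 4.1 goes into reducing this to $e^{O(k)}$.

## 5 Conclusion

Bandwidth bounds the order of the interactions that a measure network can express. For ReLU units it can be traded against the logarithm of the norm, until the trade saturates at norm $e^{\Theta(m)}$.

Our rates are uniform over set sizes. We have not determined the smallest size at which (2) becomes visible, the exact threshold in Proposition 3.1(iii), or the dependence on $d$ of the constants in Theorem 4.1.

## A Omitted Proofs

### A.1 Proof of Proposition 3.1

**Lemma A.1.** Let $h\in C^2(\mathbb R)$, with $|h(u)|$, $|h'(u)|$ and $\int_u^{u+1}|h''|$ at most $1$ for all $u$. For $\theta\in\Sigma_{m-1}$,
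$$\|h(\langle\theta,\cdot\rangle)\|_{\mathcal S_{1,m}}\lesssim(1+|\theta|_1)^2.$$

*Proof.* Put $W=B|\theta|_1$. For $|u|\le W$,
$$h(u)=h(-W)+h'(-W)\sigma(u+W)+\int_{-W}^Wh''(s)\sigma(u-s)\,ds.$$
Substitute $u=\langle\theta,\mu\rangle$, and note that $\theta-s\in(|\theta|_1+|s|)\mathcal A_m$. ∎

*Part (i).* Discretizing $\chi$ gives the first inclusion. By Stone–Weierstrass, every element of $\mathcal D_m$ is a uniform limit of linear combinations of the *characters*
$$\mu\mapsto e^{\mathrm i\langle\theta,\mu\rangle},\qquad\theta\in\Sigma_m.$$
Their real and imaginary parts lie in $\mathcal S_{1,m+1}$ by Lemma A.1.

*The positive statements in (ii) and (iii).* Inner neurons span a dense subspace of $C(\mathbb I)$, so their $k$-fold tensor products do so in $C(\mathbb I^k)$. Each such product defines a functional in $\mathcal D_k$. Hence all $k$-body functionals lie in $\overline{\mathcal S_{1,k+1}}$.

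On $\mathbb I^N$, the symmetrized products $\sum_\pi\prod_j\phi_j(x_{\pi(j)})$ span a dense subspace of the continuous symmetric functions. By inclusion–exclusion, each is a combination of products of at most $N$ sums over the points. It is therefore an $N$-body functional of the empirical measure.

*The negative statements.* Take disjoint open intervals $J_1,\dots,J_{m+1}$ on a diameter of $\mathbb I$. In $J_i$ choose distinct sets $X_i^0,X_i^1$ of $\alpha+1$ points whose power sums agree up to order $\alpha$. For example, take the roots of $p$ and of $p+c$, where $p$ has degree $\alpha+1$ and simple roots in $J_i$, and $c\ne0$ is small. For $z\in\{0,1\}^{m+1}$, let $\mu_z$ be the empirical measure of $\bigcup_iX_i^{z_i}$, padded with fixed points to size $N$.

An inner neuron is a polynomial of degree at most $\alpha$ on all but at most one $J_i$. Its average therefore depends on at most one $z_i$. Every $g\in\mathcal D_m$ thus ignores some $z_i$, and
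$$\sum_z(-1)^{|z|}g(\mu_z)=0.$$
This identity passes to linear combinations and limits. It fails for $\prod_i\langle\phi_i,\mu\rangle$ when $\phi_i$ vanishes on the other intervals and has different sums over $X_i^0$ and $X_i^1$. ∎

### A.2 Proof of Proposition 4.3

In this subsection all constants depend only on $\alpha$. Extend $\sigma|_{[-B,B]}$ to a continuous piecewise linear function of period $4B$. Then
$$\sigma(u)=\sum_{\xi\in\frac\pi{2B}\mathbb Z}c_\xi e^{\mathrm i\xi u}\quad(|u|\le B),\qquad|c_\xi|\le C(1+|\xi|)^{-2}.\tag{4}$$

Let $h=h_\Omega$ be its de la Vallée Poussin mean. That is, multiply $c_\xi$ by the trapezoid equal to $1$ on $[-\Omega/2,\Omega/2]$ and to $0$ outside $[-\Omega,\Omega]$. The resulting coefficients satisfy $|\hat h_\xi|\le|c_\xi|$, and $|h-\sigma|\le C/\Omega$ on $[-B,B]$. The kernel has $L^1$ norm at most $3$, so $h/C$ satisfies the hypotheses of Lemma A.1.

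By convexity and density it suffices to approximate $\sigma(\langle\phi,\cdot\rangle)$ for a finite network $\phi$ with $|\phi|_1\le1$. We may assume $m\ge4$. Put $n=\lfloor m/2\rfloor$ and $k=m-n-1$.

Sample $n$ signed neurons according to the coefficients of $\phi$. By symmetrization and contraction, the expected uniform error of their average is at most $C\,\mathbb E\|n^{-1}\sum_j\pm w_j\|_2\le Cn^{-1/2}=:\eta$. So some $\phi_0\in\Sigma_n$ has $\|\phi-\phi_0\|_\infty\le\eta$.

Let $\Omega=k/(e\eta)$, $a=\langle\phi_0,\mu\rangle$ and $b=\langle\phi-\phi_0,\mu\rangle$. Define
$$g(\mu)=\sum_{j\le k}h^{(j)}(a)\,b^j/j!.$$
Bernstein's inequality gives $\|h^{(k+1)}\|_\infty\le C\Omega^k$. Hence
$$|g-h(a+b)|\le\frac C\Omega\cdot\frac{(\Omega\eta)^{k+1}}{(k+1)!}\le\frac C\Omega\le Cm^{-3/2}.$$
Expanding $b^j$ into products of pooled neurons shows that $g\in\operatorname{span}\mathcal D_{n+k}\subset\overline{\mathcal S_{1,m}}$. ∎

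### A.3 Proof of Theorem 4.1

The lower bound follows from (2), (3) and Proposition 3.1(i). Here we prove the upper bound.

#### A.3.1 Partial Colouring with a Holomorphic Constraint

**Lemma A.2.** For $p\ge2$ there is $A=A(p)\ge10$ with the following property. Let $Y\subset\mathbb C^n$ be a subspace of codimension at most $n/10$. Let $(u_j)$ be a finite family in $\mathbb R^n$ that includes the coordinate vectors and satisfies $\|u_j\|_2\le1$ and $\sum_j\|u_j\|_2^p\le2n$. Put
$$\mathcal B=\{y\in Y:\ |u_j\cdot y|\le29\text{ for all }j\}.$$
Let $\|x\|_\infty\le1$. Let $F$ be entire, with $F(0)=1$ and $|F|\le e^\tau$ on $\mathcal B$, where $0<\tau\le n/A$. Then there is $y\in\mathcal B$ such that $|F(y)|\ge e^{-\tau}$ and $x+y$ has at least $\lfloor n/A\rfloor$ zero coordinates.

*Proof.* Put $\kappa=\tau/n$, $n_0=\lfloor n/A\rfloor$ and $\Psi(y)=\sum_j|u_j\cdot y|^p$. Let $Z(y)$ count the zero coordinates of $x+y$. Choose $y$ to maximize the upper semicontinuous function
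$$J(y)=\log|F(y)|-\kappa\Psi(y)+A\kappa\min\{Z(y),n_0\}$$
on the compact set $\mathcal B$. Since $J(y)\ge J(0)\ge0$ and $A\kappa n_0\le\tau$, we have $|F(y)|\ge e^{-\tau}$ and $\Psi(y)\le2n$. Suppose that $Z(y)<n_0$.

*Choosing a direction.* Call $j$ heavy if $|u_j\cdot y|>5$. At most $2n/25$ indices are heavy. Let $\Pi$ be the orthogonal projection onto the vectors of $Y$ that are annihilated by all heavy $u_j$ and vanish at the zero coordinates of $x+y$. Its rank is at least $0.7n$, so $\Pi_{ii}\ge1/2$ for at least $0.4n$ indices $i$.

By Hölder's inequality, the numbers
$$Q_i=\sum_j\big(|u_j\cdot y|^{p-2}+\|u_j\|_2^{p-2}\big)\,|u_j\cdot\Pi e_i|^2$$
sum to at most $4n$. Choose $i$ with $\Pi_{ii}\ge1/2$ and $Q_i\le10$, and put $v=\Pi e_i$.

Since $v_i\ne0$, the coordinate $i$ is neither heavy nor a zero of $x+y$. Thus $z_0=-(x+y)_i/v_i$ satisfies $|z_0|\le12$ and $Z(y+z_0v)>Z(y)$.

*Moving in that direction.* For complex $|z|\le24$ we have $y+zv\in\mathcal B$ and $Z(y+zv)\ge Z(y)$. A second-order expansion of $|\cdot|^p$, together with $Q_i\le10$, gives
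$$\Psi(y+zv)\le\Psi(y)+\operatorname{Re}(\gamma z)+C_p\qquad(|z|\le24)$$
for some $\gamma\in\mathbb C$ and a constant $C_p\ge1$. Set $A=10C_p$, so that $C_p\kappa\le1/10$.

By maximality of $y$, the holomorphic function $G(z)=e^{-\kappa\gamma z}F(y+zv)/F(y)$ satisfies $|G|\le e^{C_p\kappa}$ on this disc. Also $G(0)=1$. Harnack's inequality for $e^{C_p\kappa}-\operatorname{Re}G$ yields
$$|G(z_0)|\ge3-2e^{C_p\kappa}\ge e^{-5C_p\kappa}.$$
Therefore $J(y+z_0v)-J(y)\ge(A-6C_p)\kappa>0$, a contradiction. ∎

The next lemma is the chaining argument of [Mat96, Sie23], in the form we need.

**Lemma A.3.** Let $\sigma_1,\dots,\sigma_n$ be distinct standard neurons, with $n\ge C$. There are $Y$ and $(u_j)$ as in Lemma A.2, with $p=2d$, such that $\|\sum_iy_i\sigma_i\|_\infty\lesssim n^{1-\rho}$ for all $y\in\mathcal B$.

*Proof.* Let $\mathcal N_l$ be the net of Theorem 2.1(b) at scale $2^{-l}$. Choose $l_0$ so that $2^{l_0d}$ is comparable to a small constant multiple of $n$, and $l_1>l_0$ with $2^{l_1}>n$. Define the polynomials
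$$P_z(x)=\sum_{i\text{ active at }z}y_i(\langle\omega_i,x\rangle+b_i)^\alpha.$$
Let $Y$ consist of the $y$ for which $P_z\equiv0$ for all $z\in\mathcal N_{l_0}$. Its codimension is at most $n/10$.

For $l_0<l\le l_1$, each $z\in\mathcal N_l$ has a parent $z'\in\mathcal N_{l-1}$, given by Theorem 2.1(b). The difference $P_z-P_{z'}$ involves at most $2^{1-l}n$ neurons, and the hyperplane of each meets $[z,z']$. Every coefficient of the polynomial $s\mapsto(P_z-P_{z'})(z+2^{-l}s)$ can therefore be written as
$$C\sqrt n\;2^{-l(\alpha+1/2)}\,2^{l-l_0}\,(u\cdot y),\qquad\|u\|_2\le2^{l_0-l}.$$
These vectors satisfy $\sum\|u\|_2^{2d}\le C\sum_{l>l_0}2^{ld}2^{2d(l_0-l)}\le n$. Add the coordinate vectors to them.

Given $x$, pick $z_{l_1}\in\mathcal N_{l_1}$ by Theorem 2.1(b). It has the same active neurons as $x$, and its ancestors satisfy $|x-z_l|\lesssim2^{-l}$. Telescoping along the ancestors gives, for $y\in\mathcal B$,
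$$\Big|\sum_iy_i\sigma_i(x)\Big|\lesssim\sqrt n\sum_{l>l_0}2^{-l(\alpha+1/2)}2^{l-l_0}\lesssim n^{1-\rho}.\qquad∎$$

#### A.3.2 Narrowing a Power

Let $\mathcal K_n$ consist of the complex combinations $\theta$ of at most $n$ standard neurons with $|\theta|_1\le n^\rho$ and $\|\theta\|_\infty\le1$. These sets increase with $n$.

**Lemma A.4.** Let $n'\le n$, $1\le j\le cn'$ and $\psi\in\mathcal K_n$. There are finitely many $\theta_s\in\mathcal K_{n'}$ and $\nu_s\in\mathbb C$ such that, for all $\mu$,
$$\langle\psi,\mu\rangle^j=\sum_s\nu_s\langle\theta_s,\mu\rangle^j,\qquad\sum_s|\nu_s|\le(2n/n')^{Cj}.$$

*Proof.* Taking $c$ small forces $n'$ to be large. It suffices to pass from $n$ to $n^-=n-\lfloor\lceil n/2\rceil/A\rfloor$ at cost $C^j$, and to iterate $O(\log(2n/n'))$ times.

Fix $n$ distinct neurons that include those of $\psi$. Let $\mathcal K,\mathcal K^-\subset\mathbb C^n$ be the compact sets of coefficient vectors satisfying the conditions of $\mathcal K_n$ and $\mathcal K_{n^-}$. We claim that every homogeneous polynomial $P$ of degree $j$ satisfies
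$$\max_{\mathcal K}|P|\le C^j\max_{\mathcal K^-}|P|.\tag{5}$$

Let $x$ attain the left side, with $P(x)\ne0$. Its $\lceil n/2\rceil$ smallest coordinates have modulus at most $2n^{\rho-1}$. Apply Lemma A.3 to the corresponding neurons. For $y\in\mathcal B$, extended by zero, we get $x+2n^{\rho-1}y\in C_1\mathcal K$ with a constant $C_1\ge2$. Hence
$$F(y)=P(x+2n^{\rho-1}y)/P(x)$$
is bounded by $C_1^j$ on $\mathcal B$.

Lemma A.2, with $\tau=j\log C_1$, gives $x'\in C_1\mathcal K$ with at most $n^-$ nonzero coordinates and $|P(x')|\ge C_1^{-j}|P(x)|$. Since $x'/(2^\rho C_1)\in\mathcal K^-$, this proves (5).

Homogeneous polynomials are the linear functionals on symmetric tensors. By separation, (5) shows that for every $x\in\mathcal K$, the tensor $x^{\otimes j}$ lies in $C^j$ times the absolutely convex hull of $\{z^{\otimes j}:z\in\mathcal K^-\}$. Pairing with the $j$th tensor power of the vector of pooled neurons finishes the step. ∎

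#### A.3.3 Construction of the Approximant

By convexity it suffices to treat $f=\sigma(\langle\phi,\cdot\rangle)$ with $\phi\in\mathcal A_\infty$. For bounded $m$ we may take $g=0$. For large $m$ and integer $1\le k\le cm$, we construct $g$ with
$$\|f-g\|_\infty\lesssim m^{-\rho}/k,\qquad\|g\|_{\mathcal S_{1,m}}\le e^{C_2k}.\tag{6}$$
The upper bound then follows with $\delta_0=e^{C_2}$ and $k=\lfloor\min\{cm,C_2^{-1}\log\delta\}\rfloor$.

*The approximant.* Put $n=\lfloor m/2\rfloor$. Let $\phi_l$ be the approximant of Theorem 2.1(a) with $2^ln$ neurons. Since $\rho\ge1/2$, there is $\eta\asymp m^{-\rho}$ such that
$$\|\phi-\phi_l\|_\infty\le\eta2^{-l/2},\qquad\phi_{l+1}-\phi_l=\eta2^{-l/2}\psi_l,\qquad\psi_l\in\mathcal K_{3\cdot2^ln}.$$
Set
$$\Omega=\frac k{e\eta},\qquad l_*=\lceil2\log_2k\rceil,\qquad k_l=\lceil2^{-l/4}k\rceil,\qquad n_l=\Big\lfloor\frac m{8(l+1)^2}\Big\rfloor.$$

For $|\xi|\le\Omega$, let $T_l$ be the Taylor polynomial of degree $k_l$ of the exponential, evaluated at $\mathrm i\xi\eta2^{-l/2}\langle\psi_l,\mu\rangle$. With $h=h_\Omega$ as in A.2, define
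$$R_\xi(\mu)=e^{\mathrm i\xi\langle\phi_0,\mu\rangle}\prod_{l<l_*}T_l,\qquad g=\operatorname{Re}\sum_\xi\hat h_\xi R_\xi.$$

*The error.* The Taylor remainder at level $l$ is at most
$$(2^{-l/4}|\xi|/\Omega)^{k_l+1}\le2^{-l/2}(\xi/\Omega)^2.$$
Hence $|R_\xi-e^{\mathrm i\xi\langle\phi_{l_*},\mu\rangle}|\lesssim(\xi/\Omega)^2$. By (4), $g$ is within $O(1/\Omega)$ of $h(\langle\phi_{l_*},\cdot\rangle)$. Since $h$ is $C$-Lipschitz and $\|\phi-\phi_{l_*}\|_\infty\le\eta/k$, the first half of (6) follows.

*The norm.* If $c$ is small and $m$ is large, Lemma A.4 applies to $\psi_l$ with $n'=n_l$, for all $l<l_*$ and $1\le j\le k_l$. Also $\Omega\eta2^{-l/2}\le k_l$. Thus $T_l$ is a combination of powers
$$\big(\tfrac\xi\Omega\langle\theta,\mu\rangle\big)^j,\qquad\theta\in\mathcal K_{n_l},\quad j\le k_l.$$
Its coefficients do not depend on $\xi$, and their total modulus is at most $C^{(l+1)k_l}$.

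A smooth periodic extension of the identity gives $y=\sum_\zeta d_\zeta e^{\mathrm i\zeta y}$ on $[-1,1]$, with $\sum_\zeta|d_\zeta|(1+|\zeta|)^2\le C$. If $\theta'$ is the real or imaginary part of $\theta$, then
$$\tfrac\xi\Omega\langle\theta',\mu\rangle=\sum_\zeta d_\zeta\,e^{\mathrm i\xi\langle\zeta\theta'/\Omega,\,\mu\rangle},\qquad|\theta'/\Omega|_1\lesssim1.$$
Substitute this into every factor and multiply out. We obtain
$$R_\xi=\sum_s\nu_se^{\mathrm i\xi\langle\theta_s,\mu\rangle},$$
with $\nu_s$ and real $\theta_s$ independent of $\xi$.

Each $\theta_s$ uses the neurons of $\phi_0$ and those of one $\theta$ from each level. These number at most $n+\sum_ln_l\le m-1$. Using $1+\sum|\zeta|\le\prod(1+|\zeta|)$, we find
$$\sum_s|\nu_s|(1+|\theta_s|_1)^2\le C\prod_{l<l_*}C^{(l+1)k_l}\le e^{Ck},$$
because $\sum_{l<l_*}(l+1)k_l\lesssim k+l_*^2\lesssim k$. Finally, $g=\sum_s\operatorname{Re}(\nu_s)\,h(\langle\theta_s,\cdot\rangle)$, so Lemma A.1 gives the second half of (6). ∎

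### A.4 Proof of Theorem 4.2

The upper bound in (1) follows from Theorem 2.1(a). The upper bound in (2) follows from A.3 and Proposition 3.1(i). It remains to prove the three lower bounds.

#### A.4.1 Polynomial Probes

Choose $\vartheta\in\{0,\frac12\}$ so that $\vartheta+(d-1)/2$ is an integer. A *probe of degree $s$* is a measure on $\mathbb I$ with density $p(x)(1-|x|^2)^\vartheta$, where $p$ is a polynomial of degree at most $s$.

**Lemma A.5.** The integral of a standard neuron against a probe of degree $s$ is a polynomial in $(\omega,b)\in\mathbb S^{d-1}\times[-1,1]$ of degree at most $2s+d+\alpha+1$.

*Proof.* Write $x=u\omega+\sqrt{1-u^2}\,y$ with $y\perp\omega$. Up to a constant factor, the integral is
$$\int_{-b}^1(u+b)^\alpha(1-u^2)^{\vartheta+(d-1)/2}\;\mathbb E_y\,p\big(u\omega+\sqrt{1-u^2}\,y\big)\,du,$$
where $y$ has a fixed rotation-invariant law in $\omega^\perp$. The odd moments of $y$ vanish. Its moments of order $2j$ are a fixed multiple of those of a Gaussian with covariance $I-\omega\omega^\top$, so they are polynomials of degree at most $2j$ in $\omega$. The expectation is thus a polynomial of degree at most $s$ in each of $u$ and $\omega$. Now integrate in $u$. ∎

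**Lemma A.6.** For every $K$ there are $\eta\asymp K^{-\rho}$ and probability measures $\ell_1^\pm,\dots,\ell_K^\pm$ such that:

- each $\ell_i^\pm$ is a probe of degree $O(K^{1/d})$;
- their average has density $O(1)$;
- for every $\epsilon\in\{\pm1\}^K$, some $\phi_\epsilon\in\mathcal A_\infty$ has $\langle\phi_\epsilon,\ell_i^\pm\rangle=\pm\eta\epsilon_i$ for all $i$.

*Proof.* Choose $2K$ points $z_j\in4\kappa\mathbb Z^d$ of norm at most $1/2$, where $\kappa\asymp K^{-1/d}$ and $\kappa\le1/4$. For odd $n$, the function
$$F_n(u)=\Big(\frac{\sin(n\arcsin(u/2))}{nu/2}\Big)^2$$
is a polynomial of degree $2n-2$. On $[-2,2]$ it is $O((1+n|u|)^{-2})$, and it is at least $4/\pi^2$ for $|u|\le1/n$.

Let $\ell_j$ be the normalized probe with $p(x)\propto\prod_{a\le d}F_n(x_a-z_{j,a})$. For $n\ge1/\kappa$, its density is $\lesssim n^d\prod_a(1+n|x_a-z_{j,a}|)^{-2}$. Taking $n$ to be a large constant multiple of $1/\kappa$ gives the first two properties. It also ensures that $\ell_j$ puts mass at least $3/4$ within distance $\kappa$ of $z_j$.

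Fix a smooth bump $0\le\psi\le1$ that equals $1$ on the unit ball and is supported in the open ball of radius $2$. The functions $\psi_j=\psi((\cdot-z_j)/\kappa)$ have disjoint supports. The matrix $(\langle\psi_j,\ell_i\rangle)_{i,j}$ is within $1/2$ of the identity as an operator on $\ell_\infty$. Hence any prescribed signs are the integrals of some $\phi=\sum_jc_j\psi_j$ with $|c_j|\le2$.

We have $\|\phi\|_{H^l}\lesssim\kappa^{-l}$ for integers $l\le\lceil\rho d\rceil$, and hence for $l=\rho d$ by interpolation. Theorem 2.1(c) gives $\gamma_1(\phi)\lesssim K^\rho$. Rescale $\phi$ and group the probes into pairs. ∎

#### A.4.2 Choice of the Target

Let $K=C_*m$, where $C_*$ is a sufficiently large integer depending on $d$ and $\alpha$. Define
$$v_i(\theta)=\tfrac1\pi\langle\theta,\ell_i^+-\ell_i^-\rangle,\qquad V=\{v(\theta):\theta\in\Sigma_m\}\subset\mathbb R^K.$$
The set $V$ is closed under real scaling. For $T\subset[K]$, put
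$$U_T=\operatorname{span}_{\mathbb C}\Big\{\bigotimes_{i\in T}(1,v_i):v\in V\Big\}\subset(\mathbb C^2)^{\otimes T}.$$

**Lemma A.7.** $\dim U_T\le2^{K/10}$.

*Proof.* Row rank equals column rank. So $\dim U_T$ is the dimension of the span of the monomials $\prod_{i\in S}v_i$, for $S\subset T$, viewed as functions on $V$.

Put $M=m+q$. By Section 2.2 and Lemma A.5, every $v\in V$ has the form
$$v_i=\sum_{j\le M}a_jQ_i(\omega_j,b_j),$$
where the $Q_i$ are fixed polynomials of degree at most $D\asymp K^{1/d}$. Each monomial is then a polynomial in the $M$ triples $(a_j,\omega_j,b_j)$, and it is invariant under permuting the triples.

Call $a^kb^l\omega^\beta$, with $\beta_d\le1$, a *letter* of weight $k+(l+|\beta|)/D$. Reduce modulo $|\omega_j|^2=1$ and symmetrize. Each monomial becomes a combination of symmetrized products of $M$ letters, with total weight at most $2K$. Such a product depends only on its multiset of letters. It suffices to bound the number $\mathcal N$ of these multisets.

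Put $\Lambda=K/M\ge1$. Summing geometric series over all letters gives
$$Z:=\sum e^{-\mathrm{weight}/\Lambda}\le2(1+\Lambda)(1+\Lambda D)^d\le C_3\Lambda^{d+2}M,$$
with $C_3\ge1$ independent of $C_*$. For $z=(2C_3\Lambda^{d+2})^{-1}$, the generating function of multisets gives
$$\mathcal N z^Me^{-2M}\le\prod\big(1-ze^{-\mathrm{weight}/\Lambda}\big)^{-1}\le e^{2zZ}\le e^M.$$
Thus $\mathcal N\le(2e^3C_3\Lambda^{d+2})^{K/\Lambda}$. This is at most $2^{K/10}$ when $C_*$ is large. ∎

Let $\Pi_T$ be the orthogonal projection onto $U_T$. For a sign vector $\epsilon$, define
$$e_{\epsilon,T}=\bigotimes_{i\in T}\frac{(1,\epsilon_i)}{\sqrt2},\qquad X(\theta)=\frac1{2K}\sum_i\epsilon_i\big(e^{\mathrm i\langle\theta,\ell_i^+\rangle}-e^{\mathrm i\langle\theta,\ell_i^-\rangle}\big).$$

**Lemma A.8.** Some $\epsilon\in\{\pm1\}^K$ has all three of the following properties.

(a) $\|\Pi_{[K]}e_{\epsilon,[K]}\|\le2^{1-0.45K}$.

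(b) For every $v\in V$, at least $K/10$ indices satisfy $\epsilon_iv_i\notin[\frac12,2]$.

(c) $|X(\theta)|\lesssim(\eta\gamma_1(\theta))^{1/(8\rho)}$ for all real $\theta$.

*Proof.* Draw $\epsilon$ uniformly. We show that each property fails with probability at most $1/4$.

The vectors $e_{\epsilon,T}$ range over an orthonormal basis. Lemma A.7 therefore gives
$$\mathbb E\|\Pi_Te_{\epsilon,T}\|^2\le2^{K/10-|T|}.\tag{7}$$
Markov's inequality settles (a).

If (b) fails, there are $v\in V$ and $|T|>0.9K$ with $\epsilon_iv_i\in[\frac12,2]$ on $T$. Then
$$\|\Pi_Te_{\epsilon,T}\|^2\ge\prod_{i\in T}\frac{(1+\epsilon_iv_i)^2}{2(1+v_i^2)}\ge0.9^{|T|}.$$
For fixed $T$, (7) bounds the probability of this by $2^{0.1K}1.8^{-0.9K}\le2^{-0.66K}$. There are at most $2^{0.47K}$ such sets $T$, which settles (b).

For (c), let $X^*(x)=\sup\{|X(\theta)|:\gamma_1(\theta)\le x/\eta\}$ for $0<x\le1$. We have $X(0)=0$. The density bound in Lemma A.6 makes $X$ Lipschitz in $L^2(\mathbb I)$, with constant $O(1)$.

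If $\sqrt x<\eta$, it follows that $X^*(x)\lesssim\sqrt x$. Otherwise, Theorem 2.1(d) gives a $\sqrt x$-net whose cardinality has logarithm $O(Kx^{1/(2\rho)})$, and we apply Hoeffding's inequality on this net. In both cases,
$$\mathbb EX^*(x)\lesssim\sqrt x+x^{1/(4\rho)}\lesssim x^{1/(4\rho)}.$$
Thus $\sum_{j\ge0}2^{j/(8\rho)}X^*(2^{-j})$ has bounded expectation. Markov's inequality and the bound $|X|\le1$ settle (c). ∎

Fix this $\epsilon$, and let $f=\sigma(\langle\phi_\epsilon,\cdot\rangle)$. For $|t|\le\pi/2$, define the probability measures
$$\mu_{i,t}=\Big(\frac12+\frac{\epsilon_it}\pi\Big)\ell_i^++\Big(\frac12-\frac{\epsilon_it}\pi\Big)\ell_i^-.$$
They satisfy
$$\langle\phi_\epsilon,\mu_{i,t}\rangle=\frac{2\eta}\pi t,\qquad\langle\theta,\mu_{i,t}\rangle=\langle\theta,\mu_{i,0}\rangle+\epsilon_iv_i(\theta)\,t.\tag{8}$$
For a vector $t\in[-\pi/2,\pi/2]^K$, write $\mu_t=\frac1K\sum_i\mu_{i,t_i}$.

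#### A.4.3 Separation from a Shared First Layer

Let $g\in\mathcal D_m$. As $\theta$ ranges over the span of its $m$ neurons, the vectors $(\epsilon_iv_i(\theta))_i$ form a linear subspace. By Lemma A.8(b), this subspace is at $\ell_1$-distance at least $K/20$ from $(1,\dots,1)$.

By duality, some $t\in[-1,1]^K$ is orthogonal to it and has $\sum_it_i\ge K/20$. By (8), $g(\mu_t)=g(\mu_0)$, whereas $f(\mu_t)-f(\mu_0)\ge\eta/(10\pi)$. This proves (1). ∎

#### A.4.4 Separation from Arbitrary Sums

Let $t$ be uniform on $[-\pi/2,\pi/2]^L$, and put $S=\sum_{l\le L}t_l$. We use the notation
$$\operatorname{sc}(z)=\mathbb Ee^{\mathrm izt_1}=\frac{\sin(\pi z/2)}{\pi z/2},\qquad\Delta F(u)=\frac{F(u+\pi/2)-F(u-\pi/2)}2.$$

**Lemma A.9.** For each even $r\ge0$ there are $c_r>0$ and $L_r$ such that, for $L\ge L_r$, every bounded measurable real function $G(t)$ satisfies
$$\|G-(\Delta^r\sigma)(S)\|_\infty+\sqrt L\sup_{\lambda\in[1,1.1]}|\mathbb E\,Ge^{-\mathrm i\lambda S}|\ge c_r.$$

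*Proof.* Take a smooth probability density $\kappa$ supported in $[1,1.1]$, and put $\beta(u)=\int\kappa(\lambda)\cos(\lambda u)\,d\lambda$. This is a Schwartz function. Moving $\Delta^r$ onto $\beta$ and integrating by parts twice gives
$$\Big|\int(\Delta^r\sigma)\,\beta\Big|=\int\kappa(\lambda)\lambda^{-2}\sin^r(\pi\lambda/2)\,d\lambda>0.$$

By the local limit theorem, $\sqrt L$ times the density of $S$ is uniformly bounded and converges pointwise to a positive constant. Hence $\sqrt L\,\mathbb E|\beta(S)|$ is bounded, and $\sqrt L\,|\mathbb E(\Delta^r\sigma)(S)\beta(S)|$ has a positive limit. Finally, $|\mathbb E\,G\beta(S)|$ is at most the supremum in the statement. The triangle inequality concludes the proof. ∎

**Lemma A.10.** Let $L=K$, let $g\in\overline{\operatorname{span}}\,\mathcal D_m$, and put $G(t)=g(\mu_t)$. For $\lambda\in[1,1.1]$,
$$|\mathbb E\,Ge^{-\mathrm i\lambda S}|\le2^{1-K/5}\|G\|_\infty.$$

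*Proof.* In one variable, $e^{\mathrm i\lambda t}$ and $e^{\mathrm i(\lambda-2)t}$ are orthonormal. Let $\hat G\in(\mathbb C^2)^{\otimes K}$ collect the coefficients of $G$ along their tensor products. Then $\|\hat G\|\le\|G\|_\infty$, and we must bound the first entry of $\hat G$.

The coefficients of $e^{\mathrm iyt}$ are $(\operatorname{sc}(y-\lambda),\operatorname{sc}(y-\lambda+2))$. Since $z\operatorname{sc}(z)+(z+2)\operatorname{sc}(z+2)=0$, this vector is a multiple of $(y+2-\lambda,\ \lambda-y)$. For $y=\epsilon_iv_i$, it is therefore a multiple of
$$A_i\begin{pmatrix}1\\v_i/(2-\lambda)\end{pmatrix},\qquad A_i=\frac1{\sqrt2}\begin{pmatrix}1&\epsilon_i\\ \frac\lambda{2-\lambda}&-\epsilon_i\end{pmatrix}.$$

By (8), and because $V$ is closed under scaling, every character has $\hat G\in(\bigotimes_iA_i)U_{[K]}$. This is a closed subspace, so the same holds for our $g$. Write $\hat G=(\bigotimes_iA_i)u$ with $u\in U_{[K]}$.

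Each $A_i$ is within $\sqrt2/9$ of an orthogonal matrix, so its least singular value exceeds $2^{-1/4}$. Hence $\|u\|\le2^{K/4}\|G\|_\infty$. The first entry of $\hat G$ is $\langle e_{\epsilon,[K]},u\rangle$, and Lemma A.8(a) gives the bound. ∎

To prove (2), let $g\in\operatorname{span}\mathcal D_m$ and write $\|f-g\|_\infty=\frac{2\eta}{\pi K}\mathcal E$. We may assume $\mathcal E\le1$. By (8), the function $G(t)=\frac{\pi K}{2\eta}g(\mu_t)$ is within $\mathcal E$ of $\sigma(S)$, so $\|G\|_\infty\le2K$. Lemmas A.9 and A.10 give
$$\mathcal E\ge c_0-4K^{3/2}2^{-K/5}\ge c_0/2.$$
Since $\eta/K\asymp m^{-\rho-1}$, this proves (2). ∎

#### A.4.5 Separation at Bounded Norm

Fix an even integer $r\ge16\rho$. Draw the following independently:

- indices $i_1,\dots,i_{L+r}$, uniform in $[K]$;
- $t_1,\dots,t_L$, uniform in $[-\pi/2,\pi/2]$;
- $t_{L+1},\dots,t_{L+r}$, uniform in $\{\pm\pi/2\}$.

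Put $\mu=\frac1{L+r}\sum_l\mu_{i_l,t_l}$. Given $\|g\|_{\mathcal S_{1,m}}\le\delta$, define
$$G(t_1,\dots,t_L)=\frac{\pi(L+r)}{2\eta}\;\mathbb E\Big[g(\mu)\prod_{l>L}\operatorname{sign}t_l\ \Big|\ t_1,\dots,t_L\Big].$$
By (8), the same expression with $f$ in place of $g$ equals $(\Delta^r\sigma)(S)$.

Let $\phi\in\mathcal A_m$, $\xi\in\mathbb R$ and $\lambda\in[1,1.1]$, and put $\theta=\xi\phi/(L+r)$. Independence gives
$$\Big|\mathbb E\Big[e^{\mathrm i\xi\langle\phi,\mu\rangle}e^{-\mathrm i\lambda S}\prod_{l>L}\operatorname{sign}t_l\Big]\Big|\le\Big(\frac1K\sum_i|\operatorname{sc}(\epsilon_iv_i(\theta)-\lambda)|\Big)^L\,|X(\theta)|^r.$$

We have $|\operatorname{sc}(z)|\le0.91$ for $|z|\ge1/2$. By Lemma A.8(b), the first factor is at most $0.991^L$. By Lemma A.8(c), the second is $O(\min\{1,\eta^2\xi^2\})$. The coefficients in (4) satisfy
$$\sum_\xi|c_\xi|\min\{1,\eta^2\xi^2\}\lesssim\eta.$$
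Expanding every unit of $g$ by (4) therefore yields
$$|\mathbb E\,Ge^{-\mathrm i\lambda S}|\lesssim L\,\delta\,0.991^L.$$

Take $L=\lceil C\log\delta\rceil$ with $C$ large. Then $L\ge L_r$, and $\sqrt L$ times the last bound is at most $c_r/2$. Lemma A.9 now gives
$$\|f-g\|_\infty\ge\frac{c_r\,\eta}{\pi(L+r)}\gtrsim\frac{m^{-\rho}}{\log\delta},$$
which is (3). ∎
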